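# Polynomial acceleration of steepest descent under the Armijo condition and application to safeguarded conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step-size schedules that accelerate gradient descent contain steps that can increase the objective. We show that such increases are not necessary. For convex functions with a Lipschitz gradient and a minimizer, we give a line search along the negative gradient in which every step satisfies the Armijo condition, with any prescribed constant below one, and stops short of the minimizer on its line. The error after $k$ steps is $O(k^{-1.1067})$. For strongly convex functions with condition number $\kappa$, the gradient is halved within $O(\kappa^{0.9036})$ steps, whereas exact line search can need order $\kappa$. A nonmonotone variant, which uses the Lipschitz constant, has error $O(k^{-1.166})$ at every iterate. No predetermined schedule attains this. Finally, for strongly convex functions with known constants, the exponent $0.9036$ is transferred, up to a logarithm, to every conjugate gradient formula with a nonnegative coefficient and directions bounded by a multiple of the gradient. The steps need not satisfy the Wolfe curvature condition, and the exponents are not claimed to be optimal.

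*2020 Mathematics Subject Classification.* 90C25, 90C60, 65K05.

*Keywords.* Line search, Armijo condition, steepest descent, conjugate gradient method, silver step sizes, iteration complexity.

## 1. Introduction

We consider the unconstrained problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is convex and has an $L$-Lipschitz gradient. When $f$ is $\mu$-strongly convex we put $\kappa=L/\mu$. With $g_k=\nabla f(x_k)$, a nonlinear conjugate gradient (CG) method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{1.2}$$
Steepest descent is the case $\beta_k=0$. The basic requirement on the step is the Armijo condition [4]
$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad 0<\delta<1.\tag{1.3}$$
The strong Wolfe line search adds the curvature condition $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$.

Many formulas for $\beta_k$ have been designed to combine guaranteed descent with speed. A recent one is the MCLS coefficient of Mehamdia and Chaib [10],
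$$\beta_k^{MCLS}=\frac{\|g_{k+1}\|^2-\frac{|g_{k+1}^Td_k|}{\|g_k\|\|d_k\|}|g_{k+1}^Tg_k|}{-g_k^Td_k+\varsigma\|g_{k+1}\|\|d_k\|},\qquad\varsigma>0.$$
Whenever $g_k^Td_k<0$, it satisfies
$$\beta_k\ge0,\qquad\|d_{k+1}\|\le M\|g_{k+1}\|,\tag{1.4}$$
with $M=1+1/\varsigma$. We call a formula with this property *safeguarded*. The safeguard leads to global convergence [10]. On strongly convex functions, however, the standard argument gives only an iteration bound proportional to $\kappa$. This is also the worst-case order of steepest descent with exact line search [1, 5].

A separate line of work obtains speed from the step lengths alone. Let
$$\rho=1+\sqrt2,\qquad p=\frac{\log2}{\log\rho}=0.7864\ldots$$
The silver schedules of Altschuler and Parrilo [2, 3] give gradient descent the complexity $O(\kappa^p\log(1/\varepsilon))$, and the error $O(k^{-1/p})$ at selected indices $k$. Related schedules appear in [6, 7, 15]. These exponents are optimal for predetermined steps [8, 13], although adaptive steps can improve on the silver rate [17].

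Kornowski and Shamir [9] asked what can be guaranteed at *every* iterate. Zhang, Lee, Du and Chen [16] obtained the exponent $2/(1+p)=1.1195\ldots$ It is optimal for predetermined schedules, by a result of Li extended by Jeong and Hong [8].

Accelerated predetermined schedules necessarily give up descent. A prescribed step larger than $2/L$ increases some quadratic, and steps bounded by $2/L$ cannot improve the order $1/k$. Monotone adaptive rules have been studied for quadratics [12, 14]. For general convex functions, we know of no earlier step rule for steepest descent that guarantees descent and improves the classical order.

The goal of this paper is to give such a rule. Its steps satisfy
$$g_{k+1}^Td_k\le\delta g_k^Td_k.\tag{1.5}$$
For convex $f$ this implies (1.3), and it says that $f$ is still decreasing at the end of the step. Put
$$q=\frac2{3-p}=0.9035\ldots,\qquad \frac1q=1.1067\ldots$$
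For convex $f$ with a minimizer and known $L$, we prove the following.

- Steepest descent with steps satisfying (1.5) has error $O(k^{-1/q})$. In the strongly convex case its complexity is $O(\kappa^q\log(1/\varepsilon))$, without knowledge of $\mu$ (Theorem 3.1). Knowledge of $L$ can be removed at a logarithmic cost (Theorem 3.2).
- If controlled increases of $f$ are allowed, the error at every iterate is $O(k^{-3/(1+2p)})$, where $3/(1+2p)=1.1660\ldots$ (Theorem 4.1).
- If $f$ is strongly convex and $\mu$ is also known, every safeguarded CG formula, including MCLS, attains the exponent $q$ up to a logarithm with steps satisfying (1.5) (Theorem 5.1).

Section 2 presents the line search and its descent property. Section 3 contains the convergence analysis, and Section 4 treats the nonmonotone variant. Section 5 gives the application to CG methods, and Section 6 concludes.

## 2. Motivation and the new line search

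Backtracking shortens a step that fails its test. Applied to the silver schedule, this would destroy the relations between step lengths on which acceleration depends. We instead *split* the rejected step into a smaller schedule of exactly the same total length. The analysis will show that every rejection is paid for by a decrease of the gradient norm.

Since (1.5) becomes stronger as $\delta$ increases, we assume $1/2\le\delta<1$. Put
$$\theta=\frac{1-\delta}2\le\frac14,\qquad\gamma=\frac{\theta^2}L.$$
The algorithm is applied to $\gamma f$, whose gradient is $\theta^2$-Lipschitz. In the algorithms, lemmas and proofs, this scaled function is again called $f$. The complexity theorems are stated for the original function.

A *step of size $h$* replaces the current point $x$ by $x-hg$, where $g=\nabla f(x)$. Its test is
$$f(x-2hg)\le f(x)-2h(1-\theta)\|g\|^2.\tag{2.1}$$
Smoothness gives $f(x-2hg)\le f(x)-2h(1-\theta^2h)\|g\|^2$. Hence
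$$\text{(2.1) holds whenever }h\le1/\theta,\text{ and in particular whenever }h\le4.\tag{2.2}$$

### 2.1. Algorithms

**Procedure Block($j$)**

Step 1: If $j=0$, return.

Step 2: Call Block($j-1$).

Step 3: Set $h=1+\rho^{j-2}$. If (2.1) holds, take a step of size $h$. Otherwise take a step of size $1$, call Block($j-2$), and take another step of size $1$.

Step 4: Call Block($j-1$).

The second alternative in Step 3 is a *rejection of order $j$*. By (2.2), it cannot occur for $j=1$. Without rejections, Block($j$) is the silver schedule of [3] with $2^j-1$ steps.

A *sweep of order $J$* is a step of size $1$ followed by Block($J$).

**Algorithm SLS (splitting line search)**

Step 1: Choose $x_0$.

Step 2: Begin an epoch. Let $G$ be the current gradient norm and set $J=0$.

Step 3: Perform $\lceil(\rho^2/2)^J\rceil$ sweeps of order $J$. As soon as a sweep ends with gradient norm at most $G/2$, go to Step 2.

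Step 4: Set $J=J+1$ and go to Step 3.

All methods in this paper stop if a gradient vanishes. We number the iterates $x_0,x_1,\ldots$, counting every step. Each test is followed immediately by a step, so an iteration costs one gradient and at most two function values.

### 2.2. The descent property

**Theorem 2.1.** Let $f$ be convex and differentiable. If a step $x^+=x-hg$ satisfies (2.1), then
$$\nabla f(x^+)^Tg\ge\delta\|g\|^2,\qquad f(x)-f(x^+)\ge\delta h\|g\|^2,$$
and $\|x^+-x^*\|\le\|x-x^*\|$ for every minimizer $x^*$. By (2.2), this applies to every step of Algorithm SLS.

**Proof.** The function $\psi(t)=f(x-tg)$ is convex, and $\psi(h)\ge\psi(0)-h\|g\|^2$. By (2.1),
$$\psi'(h)\le\frac{\psi(2h)-\psi(h)}h\le-(1-2\theta)\|g\|^2=-\delta\|g\|^2.$$
This is the first inequality. The second follows from $\psi(h)-\psi(0)\le h\psi'(h)$. Finally, since $\delta\ge1/2$,
$$\|x^+-x^*\|^2-\|x-x^*\|^2\le-2h\big(f(x)-f(x^*)\big)+2h\big(f(x)-f(x^+)\big)\le0.\qquad\square$$

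## 3. Convergence analysis

**Assumption 3.1.** The function $f$ is convex, its gradient is $L$-Lipschitz on $\mathbb R^n$, and it has a minimizer $x^*$. We write $f^*=f(x^*)$ and $R=\|x_0-x^*\|$.

**Assumption 3.2.** In addition, $f$ is $\mu$-strongly convex.

Assumption 3.1 is in force from now on. The letter $C$ denotes constants that depend only on $\delta$.

For a point $y$, put
$$g_y=\nabla f(y),\qquad u_y=y-g_y,\qquad\varphi_y=f(y)-\tfrac12\|g_y\|^2.$$
The scaled function has a $1$-Lipschitz gradient. By [11, Theorem 2.1.5],
$$f(y)\ge f(z)+g_z^T(y-z)+\tfrac12\|g_y-g_z\|^2.$$
This can be rewritten as
$$\varphi_y\ge\varphi_z+g_z^T(u_y-u_z)\qquad\text{for all }y,z.\tag{3.1}$$

A *run* is a sequence $x_0,\ldots,x_N$ with $x_{i+1}=x_i-h_ig_i$ and $h_i>0$. We allow $N=0$. Its *weight* is $T=1+\sum_ih_i$. Writing $z=x_N$, its *surplus* is
$$W=\sum_{i<N}h_i\Big(2(\varphi_{x_i}-\varphi_z)+(2-h_i)\|g_i\|^2\Big)-(T^2-1)\|g_z\|^2.$$
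A run without steps has $T=1$ and $W=0$.

The inequality $W\ge0$ is a form of the condition that defines primitive schedules in Zhang and Jiang [15]. It is closely related to the composable schedules of Grimmer, Shu and Wang [7]. We keep track of the size of $W$, because it is the surplus that pays for rejections.

For any point $y$, (3.1) gives
$$\begin{aligned}\|x_{i+1}-u_y\|^2-\|x_i-u_y\|^2&=2h_ig_i^T(u_y-u_{x_i})-h_i(2-h_i)\|g_i\|^2\\&\le h_i\Big(2(\varphi_y-\varphi_{x_i})-(2-h_i)\|g_i\|^2\Big).\end{aligned}$$
Summing over the run, we obtain
$$\|z-u_y\|^2+(T^2-1)\|g_z\|^2+W\le\|x_0-u_y\|^2+2(T-1)(\varphi_y-\varphi_z).\tag{3.2}$$

The first lemma compares the end of a run with the point that precedes it.

**Lemma 3.1.** Consider a run of weight $T$ and surplus $W\ge0$ that starts at $y-(1+\nu)g_y$ and ends at $z$, where $0\le\nu<T$. Put
$$\Delta=\varphi_y-\varphi_z,\qquad D=\|g_y\|^2-\|g_z\|^2.$$
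Then $D\ge0$ and
$$(T-\nu)\Delta\ge T^2\|g_z\|^2-\nu^2\|g_y\|^2.\tag{3.3}$$
If $\nu=0$, then also
$$W\le T^2D,\qquad f(y)-f(z)\ge T\|g_z\|^2,\tag{3.4}$$
$$f\big(y-(1+T)g_y\big)\le f(y)-\big(T+\tfrac12\big)\|g_y\|^2+\big(T+\tfrac12T^2\big)D.\tag{3.5}$$

**Proof.** The run starts at $x_0=u_y-\nu g_y$. Put $w=x_0-u_z$, so that $u_y-u_z=w+\nu g_y$. Applying (3.2) with $z$ in place of $y$ gives
$$\|w\|\ge T\|g_z\|.\tag{3.6}$$
Applying (3.1) in both directions gives
$$g_z^T(w+\nu g_y)\le\Delta\le g_y^Tw+\nu\|g_y\|^2.\tag{3.7}$$
Since $z-u_y=g_z-(w+\nu g_y)$, the left inequality yields
$$\|z-u_y\|^2\ge\|g_z\|^2-2\Delta+\|w+\nu g_y\|^2.$$
Substituting this into (3.2), we get
$$\|w\|^2+2\nu g_y^Tw+T^2\|g_z\|^2+W\le2T\Delta.\tag{3.8}$$
Bounding the first term by (3.6) and the second by the right inequality in (3.7) proves (3.3).

Next, use the right inequality in (3.7) to bound the right side of (3.8). This gives
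$$\|w\|^2-2(T-\nu)g_y^Tw-2T\nu\|g_y\|^2+T^2\|g_z\|^2+W\le0.\tag{3.9}$$
With $s=\|w\|-T\|g_y\|$, the Cauchy–Schwarz inequality turns (3.9) into
$$s^2+2\nu\|g_y\|s\le T^2D.$$
If $D<0$, then $s>0$ by (3.6), which is impossible. Hence $D\ge0$.

Now let $\nu=0$. Then (3.9) reads
$$\|w-Tg_y\|^2+W\le T^2D.$$
Also $f(y)-f(z)\ge\Delta\ge T\|g_z\|^2$ by (3.3). This proves (3.4).

Finally, the point $v=y-(1+T)g_y$ satisfies $v-u_z=w-Tg_y$. By smoothness,
$$\begin{aligned}f(v)&\le f(z)+g_z^T(v-z)+\tfrac12\|v-z\|^2\\&=\varphi_z+\tfrac12\|v-u_z\|^2\\&\le\varphi_y-T\|g_z\|^2+\tfrac12T^2D.\end{aligned}\tag{3.10}$$
This is (3.5). $\square$

The next lemma joins two runs. Its part (i) is the known silver composition [3, 7, 15].

**Lemma 3.2.** Let a run of weight $A$ and surplus $W_1\ge0$ end at $y$. Follow it by a step of size $1+\nu$, and then by a run of weight $T$ and surplus $W_2\ge0$ that ends at $z$. The combined run has weight $A+T+\nu$, and its surplus $W$ satisfies:

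(i) $W\ge W_1+W_2$, if $A=T=\rho\nu$;

(ii) $W\ge W_1+W_2+A^2D$, if $\nu=0$.

Here $D=\|g_y\|^2-\|g_z\|^2$, and $D\ge0$ in both cases.

**Proof.** From the definition of the surplus,
$$W-W_1-W_2=(A+\nu)\Big(2\Delta+(A-\nu)\|g_y\|^2-(A+\nu+2T)\|g_z\|^2\Big).$$
In case (i),
$$\frac{2\nu^2}{T-\nu}=\sqrt2\,\nu=A-\nu,\qquad\frac{2T^2}{T-\nu}=(4+3\sqrt2)\nu=A+\nu+2T.$$
So the bracket is nonnegative by (3.3). In case (ii), (3.3) gives $\Delta\ge T\|g_z\|^2$, so the bracket is at least $AD$. The sign of $D$ follows from Lemma 3.1. $\square$

For a rejection $r$ of order $j\ge2$, made at the point $y_r$, define
$$U_r=\rho^{j-2}+\rho^{j-1}=\sqrt2\,\rho^{j-1},\qquad X_r=2^{j-2},$$
$$E_r=f\big(y_r-(1+U_r)g_{y_r}\big)-f(y_r)+\big(U_r+\tfrac12\big)\|g_{y_r}\|^2.$$
The number $X_r$ counts the extra steps caused by the rejection, apart from those caused by later rejections. The number $E_r$ measures how far $f$ bends away from its tangent along the search line. It is used only in the analysis. Note that
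$$U_r\ge2X_r,\qquad1+U_r\ge2(1+\rho^{j-2}).\tag{3.11}$$

**Lemma 3.3.** Consider any execution of Block($j$), with arbitrary outcomes of the tests but with no rejection of order $1$. It is a run of weight $\rho^j$ with $2^j-1+\sum_rX_r$ steps, where $r$ ranges over all its rejections. Its surplus is nonnegative and satisfies
$$2W\ge\sum_rE_r.\tag{3.12}$$
If $z$ is its last point, then $\|g_{y_r}\|\ge\|g_z\|$ for every $r$.

**Proof.** We use induction on $j$. The case $j=0$ is trivial. Note that $\rho^j=2\rho^{j-1}+\rho^{j-2}$.

If the test in Step 3 is accepted, apply Lemma 3.2(i) with $\nu=\rho^{j-2}$.

Suppose instead that there is a rejection $r$ at the point $y$. After the first unit step, the procedure executes Block($j-2$), a unit step and Block($j-1$). By Lemma 3.2(ii), these form a run of weight $U_r$ whose surplus is at least the sum of the surpluses of its two blocks.

Join this run to the first Block($j-1$), again by Lemma 3.2(ii). The total weight is $\rho^j$. The total surplus exceeds the sum of the three surpluses by at least $A^2D$, where
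$$A=\rho^{j-1},\qquad D=\|g_y\|^2-\|g_z\|^2.$$
Apply (3.5) with $T=U_r=\sqrt2A$. Since $A\ge\sqrt2$,
$$E_r\le\big(U_r+\tfrac12U_r^2\big)D\le2A^2D.$$
This proves (3.12). The rejection replaced one step by two unit steps and a block of order $j-2$, which gives the stated count.

In both cases, the gradient norms at the ends of the successive sub-blocks are nonincreasing by Lemma 3.2. Together with the induction hypothesis, this gives the last assertion. $\square$

We now bound the extra work in a sweep.

**Lemma 3.4.** Let a sweep of order $J$ in Algorithm SLS go from $y$ to $z$, and put $X=\sum_rX_r$. The sweep has $2^J+X\le\rho^J$ steps. Moreover,
$$f(y)-f(z)\ge\rho^J\|g_z\|^2,\qquad\theta X\|g_z\|^2\le2\rho^{2J}\big(\|g_y\|^2-\|g_z\|^2\big).\tag{3.13}$$

**Proof.** The step sizes are at least $1$ and add up to $\rho^J$. This bounds their number. The first inequality in (3.13) follows from Lemma 3.3 and (3.4).

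Let $r$ be the rejection of a step of size $h$. By (2.2), $\theta h>1$, so (3.11) gives $\theta(1+U_r)>2$. Since (2.1) fails and $1+U_r\ge2h$, convexity gives
$$f\big(y_r-(1+U_r)g_{y_r}\big)>f(y_r)-(1+U_r)(1-\theta)\|g_{y_r}\|^2.$$
Therefore
$$E_r-\tfrac12\|g_{y_r}\|^2\ge\big(\theta(1+U_r)-1\big)\|g_{y_r}\|^2\ge\tfrac12\theta U_r\|g_{y_r}\|^2\ge\theta X_r\|g_z\|^2.\tag{3.14}$$
Sum over $r$ and apply (3.12) and (3.4). $\square$

The spare term $\tfrac12\|g_{y_r}\|^2$ in (3.14) will be used in Section 5.

**Lemma 3.5.** An epoch that starts at $x$ with gradient norm $G>0$ has at most
$$\frac{53}\theta\max\Big\{1,\frac{4(f(x)-f^*)}{G^2}\Big\}^q$$
steps.

**Proof.** Suppose that the epoch reaches order $J\ge1$. Then all its sweeps of order $J-1$ ended with gradient norm above $G/2$. By the first inequality in (3.13),
$$(\rho^3/2)^{J-1}G^2/4\le f(x)-f^*.$$
So the epoch is finite. Let $J$ now be its last order. Since $(\rho^3/2)^q=\rho^2$, we obtain
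$$\rho^{2J}\le\rho^2\max\{1,\,4(f(x)-f^*)/G^2\}^q,$$
and this also holds for $J=0$.

The last sweep has at most $\rho^J$ steps. For the other sweeps, the terms $2^j$ add up to at most
$$\sum_{j\le J}2(\rho^2/2)^j2^j\le3\rho^{2J}.$$
Each of these sweeps ends with $\|g_z\|>G/2$. The second inequality in (3.13) therefore telescopes, and their extra steps number at most $8\rho^{2J}/\theta$. The total is at most $9\rho^{2J}/\theta$, and $9\rho^2<53$. $\square$

**Theorem 3.1.** Let Assumption 3.1 hold and let $\delta\in[1/2,1)$. Every step of Algorithm SLS is taken along $-g_k$ and satisfies (1.3) and (1.5). Moreover,
$$f(x_k)-f^*\le\frac{CLR^2}{k^{1/q}}\qquad\text{for all }k\ge1.$$
If Assumption 3.2 also holds, then for each $\varepsilon\in(0,1)$ the algorithm reaches $\|g_k\|\le\varepsilon\|g_0\|$ within $C\kappa^q\log(2/\varepsilon)$ steps.

**Proof.** The properties of the steps are given by Theorem 2.1. That theorem also shows that all iterates lie within distance $R$ of $x^*$.

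Let epoch $i$ start with gradient norm $G_i$, so that $G_{i+1}\le G_i/2$. At its starting point, convexity gives $f-f^*\le G_iR$, and smoothness gives $G_i\le R$. By Lemma 3.5, the epoch has at most $C(R/G_i)^q$ steps.

If $x_k$ belongs to epoch $i$, summing a geometric series gives $k\le C(R/G_i)^q$. Since $f(x_k)$ is nonincreasing,
$$f(x_k)-f^*\le G_iR\le CR^2k^{-1/q}.$$
Undoing the scaling proves the first bound.

Under Assumption 3.2, the scaled function has modulus $\mu_0=\theta^2/\kappa$. Hence $f-f^*\le G_i^2/(2\mu_0)$ at the start of epoch $i$. Each epoch then has at most $C\kappa^q$ steps, and it halves the gradient norm. $\square$

Acceleration by step sizes with an unknown Lipschitz constant is studied in [18]. In the present method $L$ is easy to remove, because (3.13) can be checked during the computation.

Replace $L$ in $\gamma$ by an estimate $\Lambda$, with initial value $\Lambda_0\in(0,L]$, and test the unit steps as well. If a step of size at most $1/\theta$ fails (2.1), or a completed sweep violates (3.13), double $\Lambda$ and begin a new epoch at the current point.

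**Theorem 3.2.** Under Assumption 3.1, all steps of this variant satisfy (1.3) and (1.5). For $\varepsilon\in(0,1)$, it reaches $f(x_k)-f^*\le\varepsilon LR^2$ within
$$C\big(\varepsilon^{-q}+\log(2L/\Lambda_0)\log(2/\varepsilon)\big)$$
steps. Under Assumption 3.2, it reaches $\|g_k\|\le\varepsilon\|g_0\|$ within
$$C\big(\kappa^q+\log(2L/\Lambda_0)\big)\log(2\kappa/\varepsilon)$$
steps.

**Proof.** Every step taken passes (2.1), so Theorem 2.1 applies. No doubling occurs once $\Lambda\ge L$, hence always $\Lambda<2L$.

The proof of Lemma 3.5 uses (3.13) only for sweeps other than the last. It therefore also covers interrupted epochs. In the original units, an epoch has at most $C\big(1+(\Lambda(f-f^*)/G^2)^q\big)$ steps. While $\Lambda$ is fixed, $G$ is at least halved from one epoch to the next.

We always have $G\le LR$ and $f-f^*\le GR$. For fixed $\Lambda$, the epochs with $G>\varepsilon LR$ thus cost at most
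$$C\big(\log(2/\varepsilon)+(\Lambda/(\varepsilon L))^q\big)$$
steps. Summing over $\Lambda$ gives the first bound.

Under Assumption 3.2, monotonicity of $f$ gives $G\le\sqrt\kappa\|g_0\|$. For fixed $\Lambda$ there are at most $C\log(2\kappa/\varepsilon)$ epochs with $G>\varepsilon\|g_0\|$, each of length at most $C(1+(\Lambda/\mu)^q)$. Sum over $\Lambda$ again. $\square$

## 4. A nonmonotone variant

Lemma 3.3 holds for any acceptance test. We now relax the test just enough to keep a bound at every iterate. In this section $f$ is scaled by $\gamma=1/L$.

**Algorithm NSLS**

For $J=0,1,2,\ldots$, stage $J$ consists of $\lceil\rho^{J/2}\rceil$ sweeps of order $J$. Let $G_J$ be the gradient norm at the start of the stage, and put $\tau_J=\rho^{3J/2}G_J^2$. Throughout the stage, the test in Step 3 of Block($j$) is replaced by
$$f(x-hg)\le f(x)+2^{j-1-J}\tau_J.\tag{4.1}$$

Steps of size at most $2$ do not increase $f$, so there is no rejection of order $1$. Repeating silver blocks of growing order is the device used in [16]. The test (4.1) allows the order to grow faster.

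**Theorem 4.1.** Under Assumption 3.1, there is an absolute constant $C$ such that Algorithm NSLS satisfies
$$f(x_k)-f^*\le CLR^2k^{-3/(1+2p)}\qquad\text{for all }k\ge1.$$

**Proof.** *The start of a stage.* The iterates up to the start $z$ of stage $J\ge1$ form a run obtained by joining blocks with unit steps. By Lemmas 3.2 and 3.3, its surplus is nonnegative. Its weight $S$ is at least $1+\rho^{3(J-1)/2}$. Taking $y=x^*$ in (3.2) gives
$$S(S-1)G_J^2+2(S-1)\big(f(z)-f^*\big)\le R^2.$$
Hence both $f(z)-f^*$ and $\tau_J$ are at most $CR^2\rho^{-3J/2}$.

*The values inside a stage.* For a run with $W\ge0$ and weight $T\ge2$, taking $y=x_0$ in (3.2) gives
$$2(T-1)\big(f(x_0)-f(x_N)\big)\ge(T-2)\|g_0\|^2+T(T-1)\|g_N\|^2\ge0.$$
So every block ends no higher than it starts, and the same is true of every sweep.

By induction on $j$ and (4.1), the values inside Block($j$) exceed its initial value by at most $\sum_{i=1}^j2^{i-1-J}\tau_J\le\tau_J$. Thus every iterate of stage $J\ge1$ satisfies
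$$f(x_k)-f^*\le CR^2\rho^{-3J/2}.\tag{4.2}$$

*The number of steps.* Let $r$ be a rejection of order $j$ in stage $J$. By (3.11), convexity and the failure of (4.1),
$$E_r>2^{j-1-J}\tau_J=2^{1-J}\tau_JX_r.$$
By (3.12) and (3.4), the numbers $E_r$ in the whole stage add up to at most $2\rho^{2J}G_J^2$. Therefore $\sum_rX_r\le2^J\rho^{J/2}$, and the stage has at most $3(2\sqrt\rho)^J$ steps.

An iterate $x_k$ of stage $J$ consequently has $k\le C\rho^{(p+1/2)J}$. Substituting this into (4.2) and undoing the scaling proves the theorem. $\square$

Since $3/(1+2p)>2/(1+p)$, one trial value per iteration suffices to beat the best rate that a predetermined schedule can guarantee at every iterate [8, 16].

## 5. Application to conjugate gradient methods

We return to (1.2). The line search can steer a safeguarded recurrence without altering its formula. A few very short steps align $d_k$ with $-g_k$, and a step of Algorithm SLS is then taken along $d_k$. The remaining issue is that the errors in alignment must not be amplified by the long steps.

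**Theorem 5.1.** Let Assumptions 3.1 and 3.2 hold, and let $\delta\in[1/2,1)$. Suppose that the formula for $\beta_k$ satisfies (1.4), with a fixed $M\ge1$, whenever $g_k^Td_k<0$. There is a step rule for (1.2), using $L$, $\mu$, $M$ and $\delta$, with the following properties.

(i) Every step is positive and satisfies (1.3) and (1.5), and $g_k^Td_k\le-\|g_k\|^2$.

(ii) For each $\varepsilon\in(0,1)$, the method reaches $\|g_k\|\le\varepsilon\|g_0\|$ within
$$CM\kappa^q\log(2M\kappa)\log(2/\varepsilon)$$
iterations.

In particular, this holds for MCLS with every $\varsigma>0$.

**Proof.** Put $\delta_1=(1+\delta)/2$, and use the scaling and the tests of Algorithm SLS for $\delta_1$. The gradients and the directions are scaled by the same factor, so (1.4) is unchanged. Let $\mu_0\le1$ be the modulus of the scaled function, and put
$$\zeta=\frac{(1-\delta)\mu_0^{5/2}}{32},\qquad\eta=\frac\zeta{32M},\qquad m=\Big\lceil4M\log\frac{4M}\zeta\Big\rceil.$$
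When Algorithm SLS calls for a step of size $h$ at a point $x$ with gradient $g$, we perform a *compound step*. It consists of $m$ CG steps of Euclidean length $\eta\|g\|/m$, followed by one CG step whose component along $-g$ is $-hg$. All decisions of Algorithm SLS are made at the endpoints of compound steps, using (2.1).

*Descent and alignment.* If (1.5) holds at a step, then $\beta_k\ge0$ gives
$$g_{k+1}^Td_{k+1}\le-\|g_{k+1}\|^2.$$
So it is enough to check (1.5) inductively.

During the short steps, all gradients are within $\eta\|g\|$ of $g$, and consecutive gradients differ by at most $\eta\|g\|$. Hence
$$|(g_{k+1}-g_k)^Td_k|\le2\eta M\|g_k\|^2\le(1-\delta)|g_k^Td_k|,$$
which gives (1.5).

Let $a_k=-g^Td_k/\|g\|$, and let $b_k$ be the norm of the component of $d_k$ orthogonal to $g$. By (1.2) and (1.4),
$$\beta_ka_k+\tfrac12\|g\|\le a_{k+1}\le2M\|g\|,\qquad b_{k+1}\le\beta_kb_k+\eta\|g\|.$$
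Therefore
$$\frac{b_{k+1}}{a_{k+1}}\le\Big(1-\frac1{4M}\Big)\frac{b_k}{a_k}+2\eta.$$
This ratio is initially at most $M$, so it is at most $\zeta/2$ after $m$ steps. The final step is thus $-h(g+e)$ with $\|e\|\le\zeta\|g\|/2$. Its endpoint $x^+$ satisfies
$$\|x^+-(x-hg)\|\le\zeta h\|g\|.\tag{5.1}$$

Let $\bar g=\nabla f(x-hg)$. Theorem 2.1 gives $\bar g^Tg\ge\delta_1\|g\|^2$. Strong convexity then forces $h\le1/\mu_0$. Smoothness and $h\ge1$ give $\|\bar g\|\le2h\|g\|$. Consequently,
$$\nabla f(x^+)^T(g+e)\ge(\delta_1-3\zeta/\mu_0)\|g\|^2\ge\delta(1+\zeta)\|g\|^2.$$
At the start of the final step, the inner product of the gradient with $g+e$ is at most $(1+\zeta)\|g\|^2$. This proves (1.5), and hence (i). By convexity, we also obtain
$$f(x)-f(x^+)\ge\tfrac12h\|g\|^2.\tag{5.2}$$

*Removing the errors.* From now on, $x_i$, $g_i$, $f_i$ and $h_i$ refer to compound steps and their endpoints. Define
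$$\hat x_i=x_0-\sum_{l<i}h_lg_l.$$
We claim that the data $(\hat x_i,g_i,f_i)$ satisfy (3.1) exactly.

Let $i<j$. By (5.2) and the inequality $\|g_l\|^2\ge2\mu_0(f_l-f^*)$,
$$\sum_{l\ge i}h_l\|g_l\|\le\sum_{l\ge i}\frac{2(f_l-f_{l+1})}{\sqrt{2\mu_0(f_l-f^*)}}\le2\sqrt{\frac{2(f_i-f^*)}{\mu_0}}\le\frac{2\|g_i\|}{\mu_0}.$$
So (5.1) gives
$$\|(\hat x_i-\hat x_j)-(x_i-x_j)\|\le2\zeta\|g_i\|/\mu_0.\tag{5.3}$$
By (5.2) and convexity, $\|x_i-x_j\|\ge\|g_i\|/2$. Since $f_j\le f_i$, we also have $\|g_j\|\le\|g_i\|/\sqrt{\mu_0}$.

The scaled gradient is $\tfrac12$-Lipschitz. Averaging the strong convexity inequality with [11, Theorem 2.1.5] gives
$$f_i-f_j-g_j^T(x_i-x_j)\ge\tfrac12\|g_i-g_j\|^2+\tfrac{\mu_0}4\|x_i-x_j\|^2,$$
and the same holds with $i$ and $j$ exchanged. The last term is at least $\mu_0\|g_i\|^2/16$. Replacing $x$ by $\hat x$ changes either left side by at most
$$2\zeta\mu_0^{-3/2}\|g_i\|^2\le\mu_0\|g_i\|^2/16.$$
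This proves the claim.

*Counting the steps.* The points $\hat x_i$ form an exact run. The proofs of Lemmas 3.1–3.3 use only (3.1) at its points, with one exception. The bound (3.10) concerns the value of $f$ at $v=y-(1+T)g_y$, which we form from the actual point $y$.

By (5.3), the actual vector $v-z$ differs from its counterpart for the points $\hat x_i$ by a vector $\xi$ with $\|\xi\|\le\|g_y\|/16$. The gradient is $\tfrac12$-Lipschitz and $\|g_z\|\le\|g_y\|$. So (3.10) remains valid after adding
$$\|g_z\|\|\xi\|+\tfrac12\|\xi\|^2\le\tfrac12\|g_y\|^2$$
to its last bound. Hence (3.12) holds with $E_r-\tfrac12\|g_{y_r}\|^2$ in place of $E_r$, which is exactly the quantity bounded below in (3.14).

Lemmas 3.4 and 3.5 therefore hold for compound steps. Each epoch has at most $C\kappa^q$ of them, and each consists of $m+1\le CM\log(2M\kappa)$ iterations. This proves (ii). $\square$

The speed in Theorem 5.1 comes from the line search, which suppresses the conjugate term before each long step. The theorem does not assert that MCLS has this speed with the strong Wolfe line search used in [10].

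## 6. Conclusion

On smooth convex functions, the Armijo condition is compatible with polynomial acceleration by step lengths alone. Splitting the rejected steps of the silver schedule gives a steepest descent method in which neither the objective nor the distance to a minimizer ever increases, and whose error is $O(k^{-1.1067})$. A relaxed test gives the error $O(k^{-1.166})$ at every iterate. On strongly convex functions with known constants, the monotone rule accelerates every safeguarded CG formula.

The results concern worst-case orders, and we make no claim about numerical performance. Two questions remain open here: the optimal exponent for monotone steepest descent, and the best exponent for safeguarded formulas when the curvature condition is also imposed.

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959) 1–16.

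[2] J. M. Altschuler, P. A. Parrilo, Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule, arXiv:2309.07879.

[3] J. M. Altschuler, P. A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

[4] L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, Pacific J. Math. 16 (1966) 1–3.

[5] E. de Klerk, F. Glineur, A. B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, Optim. Lett. 11 (2017) 1185–1199.

[6] B. Grimmer, Provably faster gradient descent via long steps, SIAM J. Optim. 34 (2024) 2588–2608.

[7] B. Grimmer, K. Shu, A. L. Wang, Composing optimized stepsize schedules for gradient descent, arXiv:2410.16249.

[8] Y. Jeong, Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100.

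[9] G. Kornowski, O. Shamir, Open problem: Anytime convergence rate of gradient descent, Conference on Learning Theory, 2024.

[10] A. E. Mehamdia, Y. Chaib, Some improved nonlinear conjugate gradient methods and application to non-parametric estimation, Filomat 39:26 (2025) 9213–9234.

[11] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[12] M. Raydan, B. F. Svaiter, Relaxed steepest descent and Cauchy–Barzilai–Borwein method, Comput. Optim. Appl. 21 (2002) 155–167.

[13] Y. Ye, K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152.

[14] Y. Yuan, A new stepsize for the steepest descent method, J. Comput. Math. 24 (2006) 149–156.

[15] Z. Zhang, R. Jiang, Accelerated gradient descent by concatenation of stepsize schedules, arXiv:2410.12395.

[16] Z. Zhang, J. D. Lee, S. S. Du, Y. Chen, Anytime acceleration of gradient descent, arXiv:2411.17668.

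[17] Adaptive gradient descent breaks the silver rate, preprint, arXiv:2612.38130.

[18] Stepsize-based acceleration of gradient descent with unknown smoothness constants, preprint, arXiv:2612.49304.
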